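# How Much Structure Can a Perturbation Robust Clustering Function Find?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ackerman and Moore showed that no clustering function is robust to small perturbations while obeying two axioms of Wright. This leaves open how well a robust function can perform once those axioms are dropped.

We study data made of $q$ equal, widely separated groups and an arbitrarily small fraction of outliers. A $k$-clustering has *advantage* $a$ if two points of one group are more likely, by $a$, to share a cluster than two random points. For $q\ge k\ge2$, every clustering function that guarantees advantage $a$ changes an $\Omega\big(a(q-k+1)/(qk)\big)$ fraction of all pairs under some arbitrarily small perturbation. For $k\ge3$ this is optimal up to an absolute constant. As $q$ grows, our bound tends to $2a/k$, and the constant $2$ cannot be improved. For $q<k$ there is no obstruction.

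In particular, a function that is highly robust on all inputs does barely better than chance on some data with exactly $k$ obvious clusters.

## 1 Introduction

Dissimilarities are rarely known exactly, so one would like small errors in them to have little effect on a clustering. Ackerman and Moore [1] call a clustering function $(\alpha,\delta)$-perturbation robust if changing each dissimilarity by a factor of at most $\alpha$ changes the status of less than a $\delta$ fraction of the pairs. They prove that this is incompatible with the three-body rule and replication invariance.

These axioms are exact requirements. They prescribe the output on inputs arbitrarily close to a tie, and they forbid moving copies of a point between clusters one at a time. A designer might give them up, break ties by the order of the points, and pass gradually from one clustering to another. Could such a function be robust everywhere and still find clusters that are plainly present?

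We show that it cannot. We impose no axioms, and ask only for advantage $a$ over chance on data with $q$ well-separated groups and a few outliers. The least $\delta$ compatible with this demand is as follows.

| Number of groups | Least possible $\delta$, for $k\ge3$ |
|---|---|
| $q<k$ | arbitrarily small |
| $q=k$ | $\Theta(a/k^2)$ |
| $q>k$ | $\Theta\big(a(q-k+1)/(qk)\big)$ |
| $q\to\infty$, with $a<1-\frac1{k-1}$ | between $2a/k$ and $2a/(k-1)$ |

The lower bounds hold for all $k\ge2$ and every $\alpha>1$, on Euclidean data. All results also hold for additive perturbations.

Two consequences bear directly on [1]. First, Theorem 4 of [1] shows that $k$-means, $k$-medoids and min-sum can change about a $2(k-1)/k^2$ fraction of the pairs. This is asymptotically the largest distance between two balanced $k$-clusterings, attained when they are independent. We obtain the same constant for *every* function that divides many separated groups evenly among its clusters. For $k=2$ the constant is $1/2$, which is the limit for any impossibility theorem on large data, since two $2$-clusterings differ on at most $n^2/4$ pairs. (Theorem 1 of [1] states the constant $2/3$. Its two clusterings of $3r$ points differ on $2r^2$ pairs, a fraction that equals $2/3$ at $r=1$ but tends to $4/9$.)

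Second, it is argued in [1] that sensitivity is inevitable only on unclusterable data. The case $q=k$ shows that it cannot be removed there harmlessly. A function that is highly robust on all data must lose almost all the structure of some very clusterable data.

### 1.1 Previous work

Our starting point is [1], which belongs to the axiomatic line that includes Kleinberg's theorem [11]. Most other work treats resilience to perturbation as a promise about the input that makes optimization easier [3, 5, 7]. Separation after the removal of a few points was studied by Balcan, Blum and Vempala [4]. Positive stability results are known for different guarantees, including resilient approximation algorithms [2] and hierarchical outputs [14].

The closest idea is due to Ben-David, von Luxburg and Pál [6], who show that symmetry of a distribution can make risk-minimizing algorithms unstable under resampling. Our functions need not minimize anything, and they may break symmetry using the names of the points, which a perturbation preserves. The main task is therefore to defeat every tie-breaking rule.

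We do this with a Ramsey-type lemma for the symmetric group, whose proof borrows three ideas. Comparing overlapping index sets is familiar from shift graphs [9], and the lemma is similar in spirit to Gowers's theorem on $c_0$ [10]. The recursion in Lemma 1 is a finite form of the nesting argument of Ornstein, Rudolph and Weiss [12]. Selecting the first element in a shared ordering is Broder's min-wise hashing [8].

## 2 Definitions and notation

A data set is a pair $(X,d)$, where $X=\{1,\dots,n\}$ and $d$ is symmetric, nonnegative and zero on the diagonal. A *clustering function* $\mathcal F$ deterministically maps $(X,d,k)$ to a partition of $X$ into $k$ nonempty clusters. We fix $k\ge2$ and number the clusters in the order of their least elements.

Write $\nu(A)=|A|/n$, and let $\triangle$ denote symmetric difference. The *Hamming distance* $\Delta(C,C')$ is the fraction of pairs that share a cluster in exactly one of $C$ and $C'$. Counting these pairs from each endpoint gives

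$$\sum_{i,j}\nu(C_i\cap C'_j)\,\nu(C_i\triangle C'_j)=\tfrac{n-1}{n}\,\Delta(C,C').\tag{1}$$

**Definition 1 (Perturbation robustness).** We call $d'$ an *$\alpha$-perturbation* of $d$ if $d/\alpha\le d'\le\alpha d$. The function $\mathcal F$ is *$(\alpha,\delta)$-robust* if, for all sufficiently large $n$ and all such $d,d'$,
$$\Delta(\mathcal F(X,d,k),\mathcal F(X,d',k))<\delta.$$

This is the definition of [1] with small data sets exempted. The additive version uses a fixed bound on $|d-d'|$ instead.

**Definition 2 (Planted data).** A data set is *$(q,\gamma)$-planted*, with disjoint *groups* $B_1,\dots,B_q$, if $\nu(B_u)\ge(1-\gamma)/q$ for each $u$, dissimilarities within a group are at most $\gamma$, and those between groups are at least $1$. The remaining points are *outliers*.

**Definition 3 (Advantage).** For a clustering $C$ of planted data, let $p_i(u)=|C_i\cap B_u|/|B_u|$, and let $\bar p_i$ be its average over $u\in[q]$. The *advantage* of $C$ is
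$$\operatorname{adv}(C)=\mathbb E_u\sum_i p_i(u)^2-\sum_i\bar p_i^{\,2}=\sum_i\operatorname{Var}_u\,p_i(u).$$
The function $\mathcal F$ *has advantage $a$* on $(q,\gamma)$-planted data if its output has advantage at least $a$ on every sufficiently large such data set, for every valid choice of groups.

The first term is the probability that two points drawn from one random group share a cluster. The second is the same probability when the two groups are drawn independently. So the advantage is zero exactly when each cluster takes the same share of every group.

For $\ell\le q$, split $[q]$ into $\ell$ *bundles* whose sizes $n_1,\dots,n_\ell$ are as equal as possible, and set $\kappa_\ell=\sum_i(n_i/q)^2$. The advantage is convex in $p$, so it is maximized by keeping groups whole. Its largest value is therefore $1-\kappa_{\min(k,q)}$.

## 3 Limits on perturbation robust functions

### 3.1 Small perturbations can imitate every symmetry

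The symmetric group $S_q$ acts on words over $[q]$ letter by letter. We first construct a word that every permutation nearly preserves, up to insertions and deletions.

**Lemma 1.** *For every $q\ge2$ and $\xi>0$ there is a word $w\in[q]^R$, for some $R$, in which all letters are equally frequent, such that for every $g\in S_q$ the words $w$ and $gw$ have a common subsequence of length at least $(1-\xi)R$.*

*Proof.* Let $D(w)$ be the least number such that $w$ and $gw$ always have a common subsequence of length $(1-D(w))|w|$. The same bound then holds for any two words $gw$ and $hw$.

List $S_q$ as $g_1,\dots,g_m$ and extend the list periodically. Fix an integer $r>2m/\xi$, and form the concatenation
$$w'=(g_1w)(g_2w)\cdots(g_{rm}w).$$
All letters are equally frequent in $w'$.

Given $g$, choose $0\le s<m$ with $gg_1=g_{1+s}$. Align block $i$ of $gw'$ with block $i+s$ of $w'$. Less than a $1/r$ fraction of the blocks is left unaligned. Aligned blocks with $i\equiv1\pmod m$ are identical, and each other aligned pair loses at most a $D(w)$ fraction of its letters. Hence
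$$D(w')\le(1-1/m)D(w)+1/r.$$
Start from any word. After $t\ge1$ iterations we have $D\le(1-1/m)^t+m/r$, which is eventually below $\xi$. ∎

Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$, with $ge_u=e_{g(u)}$. A *$\gamma$-arrangement* is a map
$$x:X\to\{\lambda e_u:\ 0\le\lambda\le1,\ u\in[q]\}$$
such that each set $B_u(x)=x^{-1}(e_u)$ satisfies $\nu(B_u(x))\ge(1-\gamma)/q$. Thus the points lie on a star with $q$ legs, almost all of them at the tips.

**Lemma 2.** *Fix $q\ge2$, $0<\gamma<1$ and positive integers $T,Q$. For all sufficiently large $n$ and every coloring of the $\gamma$-arrangements with $Q$ colors, there are $\gamma$-arrangements $x_g$, for $g\in S_q$, all of one color, such that*
$$\|x_g(y)-g\,x_{\mathrm{id}}(y)\|\le1/T\qquad\text{for all }g\in S_q\text{ and }y\in X.$$

The bound holds at every point, including the outliers. This is what will make the resulting data sets perturbations of one another.

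*Proof.* Take $w\in[q]^R$ from Lemma 1, with $\xi$ to be chosen. For each $g$, a common subsequence gives a strictly increasing partial map $\mu_g$ from $[R]$ to $[R]$, defined on at least $(1-\xi)R$ positions, with $w_{\mu_g(j)}=g(w_j)$. Let $\mu_{\mathrm{id}}$ be the identity.

Call a position *safe* if every composition of at most $2T$ of the maps $\mu_g^{\pm1}$ is defined on it. These maps are injective, so at most $2T(2\cdot q!)^{2T}\xi R$ positions are unsafe. Choose $\xi$ to make this at most $\gamma R/(2q)$.

*Ballots.* By Ramsey's theorem [13], there is an $M$ such that every $Q$-coloring of the $R$-subsets of $[M]$ is constant on the $R$-subsets of some set of size $(R+1)^2$. Call the elements of $[M]$ *voters*.

A *ballot* is a pair $(I,h)$, where $I=\{I_1<\dots<I_R\}\subseteq[M]$ and $h\in S_q$. In this ballot, voter $I_j$ votes for $h(w_j)$. Form an undirected graph on the ballots by joining $(I,hg)$ to $(I',h)$ whenever
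$$I_j=I'_{\mu_g(j)}\quad\text{for all }j\text{ in the domain of }\mu_g.$$
Each of these shared voters casts the same vote in both ballots. Consequently, a voter in a safe position remains present, with the same vote, along every path of length at most $2T$.

*Arrangements from ballots.* Assign to each point $y\in X$ a linear ordering of $[M]$, using every ordering at least $\lfloor n/M!\rfloor$ times. The *leader* of a ballot for $y$ is the voter of that ballot who comes first in the ordering of $y$. The ballot is *decided* for $y$ if its leader occupies a safe position, and its *value* is then the leader's vote.

Two ballots that are decided for $y$ and lie within distance $2T$ have the same value. Indeed, each leader is present in the other ballot with an unchanged vote, so the two leaders coincide.

For a ballot $\beta$, let $\tau$ be the distance to a nearest ballot decided for $y$. If $\tau<T$, all nearest decided ballots have one value $u$, and we set
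$$x_\beta(y)=(1-\tau/T)e_u.$$
Otherwise, including when no decided ballot is reachable, set $x_\beta(y)=0$. These maps have three properties.

1. If $\beta$ and $\beta'$ are adjacent, then $\|x_\beta(y)-x_{\beta'}(y)\|\le1/T$. The two lengths differ by at most $1/T$. If both are nonzero, the two decided ballots lie within distance $2T$, so the directions agree.
2. We have $x_{(I,h)}=h\,x_{(I,\mathrm{id})}$. Left multiplication by $h$ is a graph automorphism that preserves leaders and applies $h$ to all votes.
3. For large $n$, each $x_\beta$ is a $\gamma$-arrangement. Under a uniformly random ordering the leader's position is uniform, and each letter occupies at least $(1-\gamma/2)R/q$ safe positions.

*The monochromatic family.* Give each $R$-set $I$ the color of $x_{(I,\mathrm{id})}$, and let $H$ be a homogeneous set of size $(R+1)^2$. Let $I$ consist of the elements of $H$ of ranks $R+1,2(R+1),\dots,R(R+1)$. At least $R$ unused elements of $H$ lie before $I$, after $I$, and in each gap of $I$.

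For each $g$ we can therefore choose an $R$-set $I^g\subseteq H$ with $I^g_{\mu_g(j)}=I_j$ on the domain of $\mu_g$. Note that $I^{\mathrm{id}}=I$. Put $x_g=x_{(I^g,\mathrm{id})}$. These arrangements share a color. Since $(I^g,\mathrm{id})$ is adjacent to $(I,g)$, properties 1 and 2 give the bound. ∎

### 3.2 The hard data sets

Suppose that $\mathcal F$ is $(\alpha,\delta)$-robust and has advantage $a$ on $(q,\gamma_0)$-planted data. Let $\gamma<\gamma_0$ be small. Throughout Section 3, $o(1)$ denotes a quantity that tends to zero with $\gamma$, at a rate depending only on $k$ and $q$.

Choose an integer $T$ with $2/T\le(\alpha-1)\gamma$. For a $\gamma$-arrangement $x$ and $t\in\{0,\dots,T\}$, define
$$d_{x,t}(y,z)=\sqrt{(1-t/T)^2\|x(y)-x(z)\|^2+\gamma^2}\qquad(y\ne z).$$
This metric is Euclidean: give each point its own extra coordinate of size $\gamma/\sqrt2$. At $t=0$ the data is $(q,\gamma)$-planted, with groups $B_u(x)$ and diameter below $2$. At $t=T$ it does not depend on $x$.

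Let $C^t(x)=\mathcal F(X,d_{x,t},k)$. Color $x$ by the list of all numbers
$$\frac{|C_i^0(x)\cap B_u(x)|}{|B_u(x)|},\qquad\nu(C^t_i(x)),\qquad\nu\big(C^t_i(x)\triangle C^{t+1}_j(x)\big),$$
each rounded down to a multiple of $\gamma$. The number of colors is bounded independently of $n$, so for large $n$ Lemma 2 supplies arrangements $x_g$. Write $C^{g,t}=C^t(x_g)$ and $C^t=C^{\mathrm{id},t}$.

Permuting coordinates is an isometry, so $d_{gx,t}=d_{x,t}$. Thus $d_{x_g,t}$ and $d_{x_{\mathrm{id}},t+1}$ each differ from $d_{x_{\mathrm{id}},t}$ by at most $2/T$. All distances between distinct points are at least $\gamma$, so both are $\alpha$-perturbations of it. Hence
$$\Delta(C^t,C^{g,t})<\delta\qquad\text{and}\qquad\Delta(C^t,C^{t+1})<\delta.\tag{2}$$
This is our only use of robustness. For large $T$, additive robustness gives (2) as well.

Let $p_i$ be as in Definition 3 for the clustering $C^0$. Then $\nu(C_i^{g,0})=\bar p_i+o(1)$ for every $g$. A point of $B_u(x_{\mathrm{id}})\triangle B_{g(u)}(x_g)$ is an outlier in one of the two arrangements, so this set has measure $o(1)$. Since the colors agree, comparing clusters within each group gives
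$$\nu(C_i^0\triangle C_j^{g,0})\ge\mathbb E_u|p_i(u)-p_j(g(u))|-o(1).$$

We now pass to a Hilbert space. Let $\mathcal H$ consist of the functions $v\in L^2([q]\times[0,1])$, under the uniform probability measure, with $\mathbb E_u v(u,s)=0$ for almost every $s$. Write $v^g(u,s)=v(g(u),s)$. Let $v_i$ be the orthogonal projection onto $\mathcal H$ of the indicator of $\{(u,s):p_i(u)>s\}$.

The squared distance between two such indicators is the $L^1$ distance between the underlying functions. The projection commutes with permutations and does not increase distances. Therefore
$$\nu(C_i^0\triangle C_j^{g,0})\ge\|v_i-v_j^g\|^2-o(1).\tag{3}$$

Put $S=\sum_i\bar p_i\|v_i\|^2$. The next two lemmas are proved in the Appendix.

**Lemma 3.** $S\ge\operatorname{adv}(C^0)/k\ge a/k$.

**Lemma 4.** *Let $v\in\mathcal H$, let $P$ be the orthogonal projection onto an $r$-dimensional subspace of $\mathcal H$, and let $g\in S_q$ be uniform. Then $\mathbb E_g v^g=0$ and $\mathbb E_g\|Pv^g\|^2\le\frac r{q-1}\|v\|^2$.*

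### 3.3 Impossibility theorem for more than $k$ groups

**Theorem 1.** *Let $q>k\ge2$, $\alpha>1$ and $\gamma_0>0$. If $\mathcal F$ is $(\alpha,\delta)$-robust and has advantage $a$ on $(q,\gamma_0)$-planted data, then*
$$\delta\ \ge\ \frac{2a}{k}\left(1-\sqrt{\frac{k-1}{q-1}}\right).$$

*Proof.* Fix $g$ and let $\pi_{ij}=\nu(C_i^0\cap C_j^{g,0})$. The row sums of $\pi$ are $\bar p_i+o(1)$, and the column sums are $\bar p_j+o(1)$.

Set $m=\sum_i\bar p_iv_i$ and $z_i=v_i-m$. Then $\sum_i\bar p_iz_i=0$ and $\sum_i\bar p_i\|z_i\|^2\le S$. The $z_i$ span a space of dimension at most $k-1$. Let $P$ be the projection onto it.

By (1), (2) and (3),
$$\delta\ge\sum_{i,j}\pi_{ij}\|v_i-v_j^g\|^2-o(1)=2S-2\langle m,m^g\rangle-2\sum_{i,j}\pi_{ij}\langle z_i,Pz_j^g\rangle-o(1).$$
By Cauchy–Schwarz, the last sum is at most
$$\sqrt S\,\Big(\sum_j\bar p_j\|Pz_j^g\|^2\Big)^{1/2}+o(1).$$

Now average over $g$. By Lemma 4, $\langle m,m^g\rangle$ has mean zero. By Lemma 4 and Jensen's inequality, the last display has mean at most $S\sqrt{(k-1)/(q-1)}+o(1)$. Hence
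$$\delta\ge2S\Big(1-\sqrt{\tfrac{k-1}{q-1}}\Big)-o(1).$$
Apply Lemma 3 and let $\gamma\to0$. ∎

### 3.4 Impossibility theorem for exactly $k$ groups

When $q=k$, the correct clustering is itself symmetric, since permuting the groups merely permutes its clusters. We show that a robust function would have to keep permuting its clusters as the data collapses. This is impossible once all the data sets coincide.

**Theorem 2.** *Let $k\ge2$, $\alpha>1$ and $\gamma_0>0$. If $\mathcal F$ is $(\alpha,\delta)$-robust and has advantage $a$ on $(k,\gamma_0)$-planted data, then*
$$\delta\ \ge\ \min\Big\{\frac1{50k^2},\ \frac a{6k^2}\Big\}.$$

*Proof.* Assume $\delta<1/(50k^2)$. For each $i$ and $t$, define
$$J_i^t=\big\{j\in[k]:\ \nu(C_i^t\triangle C_j^{g,t})<\tfrac13\nu(C_i^t)\text{ for some }g\big\}.$$
Taking $g=\mathrm{id}$ shows that $i\in J_i^t$.

*Claim: for small $\gamma$, if $J_i^t=[k]$ and $t<T$, then $J_{i'}^{t+1}=[k]$ for some $i'$.*

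Since the colors agree, every cluster of $C^t$ has measure between $\frac23\nu(C_i^t)-\gamma$ and $\frac43\nu(C_i^t)+\gamma$. These measures sum to $1$, so each is at least $1/(2k)-o(1)\ge0.48/k$.

Put $\theta=1/(24k)$, so that $\delta/(0.48/k)<\theta$. By (1) and (2), each cluster $A$ of $C^t$ has a *partner* $A'$ with $\nu(A\triangle A')\le\theta$ in $C^{t+1}$, and also in each $C^{g,t}$.

Write $C_{j'}^{t+1}$ for the partner of $C_j^t$. Distinct clusters of $C^t$ differ by more than $2\theta$, so $j\mapsto j'$ is a bijection. Since the colors agree,
$$\nu(C_j^{g,t}\triangle C_{j'}^{g,t+1})\le\theta+\gamma\quad\text{for every }g.$$

Fix $j$, and choose $g$ witnessing $j\in J_i^t$. Both $C_j^{g,t}$ and the partner of $C_i^t$ in $C^{g,t}$ contain more than half of $C_i^t$, so they are the same cluster. The triangle inequality now gives
$$\nu(C_{i'}^{t+1}\triangle C_{j'}^{g,t+1})\le3\theta+\gamma<\tfrac13\Big(\frac{0.48}k-\theta\Big)\le\tfrac13\nu(C_{i'}^{t+1}).$$
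As $j'$ ranges over all of $[k]$, the claim follows.

At $t=T$ the data sets coincide, so $C^{g,T}=C^T$ and $J_i^T=\{i\}$ for every $i$. By the claim, every $J_i^0$ has at most $k-1$ elements.

If $j\notin J_i^0$, then $\nu(C_i^0\triangle C_j^{g,0})\ge\frac13\nu(C_i^0)$, whereas $\nu(C_i^0\triangle C_i^{g,0})\le2\nu(C_i^0)+\gamma$. Thus, for every $i$ and $g$,
$$\min_{j\in[k]}\nu(C_i^0\triangle C_j^{g,0})\ge\tfrac16\min_{j\in J_i^0}\nu(C_i^0\triangle C_j^{g,0})-o(1).$$
Together with (1), (2) and (3), this yields
$$\delta\ge\frac16\sum_i\bar p_i\min_{j\in J_i^0}\|v_i^{g^{-1}}-v_j\|^2-o(1).$$

Fix $i$. The vectors $v_j$ with $j\in J_i^0$ lie in an affine subspace $c+V$ of $\mathcal H$, where $c\perp V$ and $\dim V\le k-2$. This subspace does not depend on $g$. Let $P$ project onto $V$. By Lemma 4 with $q=k$, the mean over $g$ of the $i$-th minimum is at least
$$\mathbb E_g\|v_i^g-Pv_i^g-c\|^2=\|v_i\|^2-\mathbb E_g\|Pv_i^g\|^2+\|c\|^2\ge\frac{\|v_i\|^2}{k-1}.$$
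Hence $\delta\ge S/(6(k-1))-o(1)$. Apply Lemma 3 and let $\gamma\to0$. ∎

## 4 Robust functions that meet the limits

We now show that these bounds cannot be substantially improved.

**Definition 4 (Attainable pair).** Given $k$ and $q$, a pair $(a,\delta)$ is *attainable* if, for every $\varepsilon>0$, there are $\alpha>1$, $\gamma>0$ and an $(\alpha,\delta+\varepsilon)$-robust clustering function with advantage $a-\varepsilon$ on $(q,\gamma)$-planted data. Let $\delta^*(a)$ be the infimum of such $\delta$.

Robustness is required here on all large data sets, planted or not.

**Theorem 3.** *For $k,q\ge2$, the following pairs are attainable.*

1. *For $\ell\le\min(q,k-1)$ and $0\le\eta\le1$: $\ a=\eta^2(1-\kappa_\ell)$ and $\delta=2\eta^2\big(\kappa_\ell-\max\{1/q,1/\ell^2\}\big)$.*
2. *For $q\ge k$: $\ a=1-\kappa_k$ and $\delta=2(\kappa_k-1/q)+4/(k+1)^2$.*
3. *When $k$ divides $q$: $\ a=1-1/k$ and $\delta=2(k-1)/k^2$.*

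*Proof.* In this proof, $o(1)$ tends to zero as $\gamma\to0$, $\alpha\to1$ and $n\to\infty$, uniformly over data sets.

Let $b=\lceil(1-\gamma)n/q\rceil$. A *candidate* is a list of $q$ disjoint sets of $b$ points. Its *margin* is the least value of $\min(d,1)$ between two of its sets, minus the largest value within one. Choose a candidate of maximum margin by any fixed rule. Let $\lambda(d)$ be twice that margin, truncated to $[0,1]$.

For small $\gamma$, any two candidates of positive margin for the same $d$ agree, after reordering, outside at most $2\gamma n$ points. Indeed, $b>\gamma n$, so each candidate divides the points covered by both into $q$ nonempty classes. Each of these two equivalence relations is obtained by thresholding $d$. One therefore refines the other, and so they are equal.

*Part 1.* Retain the first $\lfloor\eta\lambda(d)b\rfloor$ points of each set of the chosen candidate. Unite the retained sets into $\ell$ clusters according to the bundles of Section 2, and put all other points in one further cluster. If there are fewer than $k$ nonempty clusters, split off singletons, which affects all estimates by $o(1)$.

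On planted data, $\lambda(d)=1$ and the chosen candidate agrees with the groups outside an $o(1)$ fraction of the points. The cluster of a bundle has $p_i(u)=\eta+o(1)$ on that bundle and $p_i(u)=o(1)$ elsewhere. The further cluster has $p_i(u)=1-\eta+o(1)$ for all $u$. The advantage is thus $\eta^2(1-\kappa_\ell)+o(1)$.

An $\alpha$-perturbation $d'$ changes $\min(d,1)$ by at most $\alpha-1$, as does an additive perturbation of that size. It changes each margin by at most $2(\alpha-1)$, and $\lambda$ by at most $4(\alpha-1)$. If $\lambda(d')\le4(\alpha-1)$, both outputs have a cluster of measure $1-o(1)$, so their distance is $o(1)$.

Otherwise both chosen candidates have positive margin for $d$. The two lists of retained sets then agree, up to order, outside an $o(1)$ fraction of the points. Each retained set has measure at most $\eta/q+o(1)$, and the outputs differ only in how these sets are bundled.

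Two bundlings disagree on a fraction $2(\kappa_\ell-\kappa')$ of $[q]^2$, where $\kappa'$ is the fraction of ordered pairs bundled together in both. Their common refinement has at most $\min(q,\ell^2)$ classes, so $\kappa'\ge\max\{1/q,1/\ell^2\}$. This gives the stated $\delta$.

*Part 2.* Use the same construction with $\ell=k$ and $\eta=1$. If it produces $k+1$ clusters, merge the two smallest. Their measures $s\le s'$ satisfy $s+ks'\le1$ and $s\le1/(k+1)$, so
$$ss'\le s(1-s)/k\le1/(k+1)^2.$$
The merge therefore moves each output by at most $2/(k+1)^2+o(1)$ in Hamming distance. On planted data the smallest cluster has measure $o(1)$, so the advantage changes by $o(1)$.

*Part 3.* Unite the sets of the chosen candidate into $k$ equal bundles, whatever the margin, and add the uncovered points to the first cluster. The advantage on planted data is $1-1/k-o(1)$. On all data, every cluster has measure $1/k+o(1)$. Hence any two outputs satisfy
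$$\Delta(C,C')=\frac2k-2\sum_{i,j}\nu(C_i\cap C_j')^2+o(1)\le\frac2k-\frac2{k^2}+o(1).\qquad∎$$

**Corollary 1.**

1. *If $q<k$, then $\delta^*(a)=0$ for every $0<a\le1-1/q$.*
2. *If $q\ge k\ge3$, then for every $0<a\le1-\kappa_k$,*
$$\frac1{50}\cdot\frac{a(q-k+1)}{qk}\ \le\ \delta^*(a)\ \le\ 18\cdot\frac{a(q-k+1)}{qk}.$$
3. *Fix $k\ge3$ and $0<a<1-\frac1{k-1}$. As $q\to\infty$, every limit point of $\delta^*(a)$ lies in $[2a/k,\ 2a/(k-1)]$.*
4. *Fix $k\ge2$. As $q\to\infty$ through multiples of $k$, $\ \delta^*(1-1/k)\to2(k-1)/k^2$.*

*Proof.* For the first statement, use Theorem 3(1) with $\ell=q$ and $\eta=1$.

All lower bounds come from Theorems 1 and 2. For the second statement with $q>k$, note that
$$2\Big(1-\sqrt{\tfrac{k-1}{q-1}}\Big)\ge\frac{q-k}{q-1}\ge\frac{q-k+1}{2q}.$$

For its upper bound, write $\rho=(q-k+1)/(qk)$, so that $\rho\ge1/k^2$. Each bundle has size at most $2q/\ell$, and hence
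$$\kappa_\ell-\frac1q=\frac1{q^2}\sum_in_i(n_i-1)\le\frac{2(q-\ell)}{q\ell}.$$
Also $\kappa_{k-1}\le\kappa_2\le5/9$. If $a\le4/9$, Theorem 3(1) with $\ell=k-1$ and $\eta^2=a/(1-\kappa_\ell)$ gives $\delta^*(a)\le2\cdot\frac94a\cdot3\rho\le18a\rho$. If $a>4/9$, Theorem 3(2) gives $\delta^*(a)\le8\rho\le18a\rho$.

The third upper bound follows from Theorem 3(1) with $\ell=k-1$, since $\kappa_\ell\to1/\ell$. The fourth is Theorem 3(3). ∎

## 5 Conclusions

The conflict found by Ackerman and Moore does not depend on Wright's axioms. Once the data has at least $k$ groups, any guaranteed advantage over chance forces a proportional amount of sensitivity. With fewer than $k$ groups, a spare cluster removes the conflict.

Several questions remain. The absolute constants in Corollary 1(2) do not match, and for $k=2$ we have shown sharpness only at the largest advantage. Our use of Ramsey's theorem requires data sets of tower-type size, and we do not know how small they can be. Finally, the functions of Section 4 use the order of the points and an exhaustive search. They establish the limits of the lower bounds, and are not proposed as practical algorithms.

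## Appendix

### A Proof of Lemma 3

Let $u,u'$ be independent and uniform in $[q]$, and let $F_i(s)=\Pr[p_i(u)>s]$. By Jensen's inequality,
$$\|v_i\|^2=\int_0^1F_i(1-F_i)\,ds=\tfrac12\mathbb E|p_i(u)-p_i(u')|\ge\tfrac12\mathbb E|p_i(u)-\bar p_i|=\mathbb E(\bar p_i-p_i(u))_+.$$
Since $\bar p_i\ge(\bar p_i-p_i(u))_+$, we obtain $S\ge\mathbb E\,N(u)$, where $N(u)=\sum_i(\bar p_i-p_i(u))_+^2$.

For fixed $u$, the numbers $c_i=p_i(u)-\bar p_i$ sum to zero, so at most $k-1$ of them are negative. By Cauchy–Schwarz,
$$\sum_{c_i>0}c_i^2\le\Big(\sum_{c_i>0}c_i\Big)^2=\Big(\sum_{c_i<0}c_i\Big)^2\le(k-1)N(u).$$
Thus $\sum_ic_i^2\le kN(u)$. Averaging over $u$ gives $\operatorname{adv}(C^0)\le kS$. ∎

### B Proof of Lemma 4

The first assertion holds because $g(u)$ is uniform in $[q]$.

Let $f,h$ be functions of mean zero on $[q]$, with the uniform probability measure. Then $\mathbb E_g[h(g(u))h(g(u'))]$ equals $\|h\|^2$ if $u=u'$, and $-\|h\|^2/(q-1)$ otherwise. Expanding the square gives
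$$\mathbb E_g\langle f,h\circ g\rangle^2=\frac{\|f\|^2\|h\|^2}{q-1}.$$
For $z,v\in\mathcal H$, Minkowski's integral inequality and Cauchy–Schwarz now give
$$\big(\mathbb E_g\langle z,v^g\rangle^2\big)^{1/2}\le\int_0^1\frac{\|z(\cdot,s)\|\,\|v(\cdot,s)\|}{\sqrt{q-1}}\,ds\le\frac{\|z\|\,\|v\|}{\sqrt{q-1}}.$$
Square this inequality and sum it as $z$ ranges over an orthonormal basis of the subspace. ∎
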